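\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\title[An elementary proof of the CLT for Bessel and Dunkl processes]{An elementary proof of the central limit theorem for Bessel and Dunkl processes with regular drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Voit recently proved that Bessel and Dunkl processes with a regular drift vector satisfy a central limit theorem, for all root systems and nonnegative multiplicities. His proof rests on asymptotics of the Dunkl kernel, which come from short-time heat kernel estimates.

We give a short proof without any such asymptotics. A single elementary inequality controls both the variance and the logarithmic gradient of the transition density, and this suffices for convergence in total variation. For Dunkl processes with drift $\lambda$ which are started in $tx$ and observed at time $t$, the proof only requires that $x$ and $\lambda$ lie in a common closed Weyl chamber and that $x+\lambda$ is regular.
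\end{abstract}

\maketitle

\section{Introduction}

This note contains a short proof of the central limit theorems (CLTs) of Voit \cite{V2} for Dunkl and Bessel processes with regular drift. These CLTs were in part conjectured in \cite{V1}, where a one-dimensional version was proved. Our argument works directly with the eigenvalue equation of the Dunkl kernel and does not need the asymptotic behavior of this kernel.

We begin with the notation; see \cite{R3} for background. Let $R$ be a root system in $\mathbb R^N$ with reflections $\sigma_\alpha$ ($\alpha\in R$), reflection group $W$ with identity $e$, and a positive subsystem $R_+$. Sums and products over $\alpha$ always run over $R_+$. We write
$$C:=\{x\in\mathbb R^N:\ \langle\alpha,x\rangle\ge0\ \text{ for all }\alpha\in R_+\},\qquad
d(x):=\min_{\alpha}\frac{\langle\alpha,x\rangle}{\|\alpha\|}\quad(x\in C)$$
for the closed Weyl chamber and the distance to its boundary. A vector is called regular if it lies on none of the hyperplanes $\alpha^\perp$. Fix a $W$-invariant multiplicity function $k:R\to[0,\infty[$ and put
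$$\gamma:=\sum_\alpha k(\alpha),\qquad w_k(y):=\prod_\alpha|\langle\alpha,y\rangle|^{2k(\alpha)},\qquad
c_k^{-1}:=\int_{\mathbb R^N}e^{-\|y\|^2/2}w_k(y)\,dy.$$
The Dunkl operators are
$$T_jf(x):=\partial_jf(x)+\sum_\alpha k(\alpha)\,\alpha_j\,\frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle}\qquad(j=1,\ldots,N),$$
and the Dunkl kernel $E_k$ is the analytic function with $E_k(0,y)=1$ and $T_jE_k(\cdot,y)=y_jE_k(\cdot,y)$. For regular $x$, these equations read
\begin{equation}\label{eigen}
\nabla_xE_k(x,y)=E_k(x,y)\,y+\sum_\alpha k(\alpha)\,\frac{E_k(\sigma_\alpha x,y)-E_k(x,y)}{\langle\alpha,x\rangle}\,\alpha .
\end{equation}
We use the following standard properties, where $x,y\in\mathbb R^N$, $s\in\mathbb R$, and $g\in W$:
\begin{enumerate}
\item[\rm(1)] $E_k(x,y)=E_k(y,x)=E_k(gx,gy)$ and $E_k(sx,y)=E_k(x,sy)$.
\item[\rm(2)] $0<E_k(x,y)\le e^{\|x\|\|y\|}$.
\end{enumerate}
The Bessel function is the mean $J_k(x,y):=|W|^{-1}\sum_{g\in W}E_k(x,gy)$. The processes below were constructed in \cite{V1}.

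\begin{definition}\label{def}
Let $\lambda\in C$. A Dunkl process with drift $\lambda$ is a Markov process on $\mathbb R^N$ whose transition probabilities from $x$ have the Lebesgue densities
\begin{equation}\label{transition}
y\longmapsto \frac{c_k}{t^{\gamma+N/2}}\,e^{-t\|\lambda\|^2/2-(\|x\|^2+\|y\|^2)/(2t)}\,
\frac{E_k(x/\sqrt t,y/\sqrt t)\,E_k(y,\lambda)}{E_k(x,\lambda)}\,w_k(y)\qquad(t>0).
\end{equation}
A Bessel process with drift $\lambda$ is a Markov process on $C$ whose transition densities arise from \eqref{transition} when each of the three kernels $E_k$ is replaced by $|W|J_k$.
\end{definition}

The condition $\lambda\in C$ is no restriction for Dunkl processes, because \eqref{transition} does not depend on the choice of $R_+$. The next three theorems contain Theorems 1.3, 1.5, and 1.7 of \cite{V2}, where convergence in distribution is asserted. In all of them, $R$ and $k\ge0$ are arbitrary.

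\begin{theorem}\label{clt-dunkl}
Let $(X_t)_{t\ge0}$ be a Dunkl process with regular drift $\lambda$, started in an arbitrary point $x\in\mathbb R^N$. Then the law of $(X_t-t\lambda)/\sqrt t$ converges in total variation to $N(0,I_N)$ as $t\to\infty$.
\end{theorem}

The starting point may also grow linearly with the time of observation.

\begin{theorem}\label{clt-moving}
Let $x,\lambda\in C$ be such that $x+\lambda$ is regular, and let $X_t^{tx}$ be the position at time $t$ of a Dunkl process with drift $\lambda$, started in $tx$. Then the law of $(X_t^{tx}-t(x+\lambda))/\sqrt t$ converges in total variation to $N(0,I_N)$ as $t\to\infty$.
\end{theorem}

In \cite{V2} it is assumed that $x,\lambda\in C$ are both regular and satisfy $\|x-\lambda\|<\max\{d(x),d(\lambda)\}$, and it is conjectured that this can be relaxed. Some condition on the chambers is needed; see \cite[Example 2.5]{V2}.

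\begin{theorem}\label{clt-bessel}
Let $(X_t)_{t\ge0}$ be a Bessel process with regular drift $\lambda\in C$, started in an arbitrary point $x\in C$. Then the law of $(X_t-t\lambda)/\sqrt t$ converges in total variation to $N(0,I_N)$ as $t\to\infty$.
\end{theorem}

The proof in \cite{V2} determines the limit of the rescaled densities from an asymptotic formula for $E_k$ with its exact constant. That formula is deduced from R\"osler's comparison of the Dunkl heat kernel with the Gaussian one \cite{R2}. Related asymptotics are due to R\"osler and de Jeu \cite{RdJ}. We differentiate the density instead. In its logarithmic gradient, the contribution of $w_k$ cancels against terms from \eqref{eigen}. What remains is the Gaussian term and an error which is small far from the walls. An exact formula for the variance shows that no mass escapes, so the constant never has to be computed.

Several ingredients have predecessors. The reduction of Theorems \ref{clt-dunkl} and \ref{clt-bessel} to a Dunkl process started in $0$ follows \cite{V2}, shortened here by Scheff\'e's argument. The formula for the mean in Lemma \ref{variance} corresponds to a martingale property from \cite{V1}. The differential system \eqref{system} and the cancellation of the weight appear, in slightly different forms, in \cite{RdJ}; see also \cite{dJ}. Anker and Trojan \cite{AT} apply a maximum principle to weighted solutions of this system, whereas we apply one to the derivatives. The resulting Lemma \ref{ratio} can also be read off from R\"osler's positive integral representation of $E_k$ in \cite{R1}.

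A few more lines give a Bessel version of Theorem \ref{clt-moving}, as was expected in \cite{V2}.

\begin{theorem}\label{clt-bessel-moving}
If $x,\lambda\in C$ are both regular, then the conclusion of Theorem \ref{clt-moving} also holds for Bessel processes with drift $\lambda$.
\end{theorem}

All proofs are given in Section 2. The three preceding theorems do not depend on Theorem \ref{clt-bessel-moving}, which is treated last.

\section{Proofs of the main results}

Let $\varphi$ be the density of $N(0,I_N)$. For $a,b\in\mathbb R^N$, the transition density at time $1$ with start $a$ and drift $b$ is the probability density
\begin{equation}\label{pab}
p_{a,b}(y):=c_k\,e^{-(\|a\|^2+\|b\|^2+\|y\|^2)/2}\,\frac{E_k(a,y)E_k(b,y)}{E_k(a,b)}\,w_k(y)
=e^{-\|a\|^2/2}\,\frac{E_k(a,y)}{E_k(a,b)}\,p_{0,b}(y).
\end{equation}
If $(X_t)_{t\ge0}$ is a Dunkl process with start $x$ and drift $\lambda$, then $X_t/\sqrt t$ has the density $p_{x/\sqrt t,\sqrt t\lambda}$, by property (1) and the homogeneity of $w_k$. Everything will be expressed through the ratios
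$$r_\alpha(a,b):=k(\alpha)\,\frac{E_k(\sigma_\alpha a,b)}{E_k(a,b)}\ge0 .$$

\begin{lemma}\label{ratio}
For $a,b\in C$ we have $\sum_\alpha r_\alpha(a,b)\le\gamma$.
\end{lemma}

\begin{proof}
For $g\in W$ put $v_g(s):=e^{-s\langle a,b\rangle}E_k(sa,gb)>0$ and $m_g:=\langle a,b-gb\rangle$. As $b-gb$ is a nonnegative combination of positive roots \cite[Section 1.12]{H}, we have $m_g\ge0$. Take the scalar product of \eqref{eigen} with $x$. The resulting identity holds for all $x$ by continuity, and for $x=sa$, $y=gb$ it gives
\begin{equation}\label{system}
s\,v_g'=-s\,m_gv_g+\sum_\alpha k(\alpha)\,(v_{\sigma_\alpha g}-v_g).
\end{equation}
Differentiation yields
$$(1+s\,m_g)\,v_g'=-s\,v_g''-m_gv_g+\sum_\alpha k(\alpha)\,(v_{\sigma_\alpha g}'-v_g').$$
Choose $(g,s)\in W\times[0,1]$ such that $v_g'(s)$ is maximal. Then $s\,v_g''(s)\ge0$, also if $s$ is an endpoint, and all three terms on the right are nonpositive. Hence the maximum is nonpositive, and in particular $v_e'(1)\le0$. By \eqref{system}, $v_e'(1)=v_e(1)\bigl(\sum_\alpha r_\alpha(a,b)-\gamma\bigr)$, which proves the claim.
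\end{proof}

The same sum of ratios appears in the variance.

\begin{lemma}\label{variance}
For $a,b\in\mathbb R^N$ we have
$$\int_{\mathbb R^N}\|y-a-b\|^2\,p_{a,b}(y)\,dy=N+2\sum_\alpha r_\alpha(a,b).$$
\end{lemma}

\begin{proof}
By continuity we may assume that $a$ is regular. Fix $b$. Since $p_{a,b}$ has mass $1$, \eqref{pab} shows that
$$G(a):=e^{\|a\|^2/2}E_k(a,b)=\int E_k(a,y)\,p_{0,b}(y)\,dy.$$
We apply $T_j$ twice in the variable $a$. This may be done under the integral, because \eqref{eigen} and property (2) bound $\nabla_aE_k(a,y)$ by an exponential in $\|y\|$, locally uniformly for regular $a$. Each application multiplies the integrand by $y_j$, so that
$$\frac{T_jG(a)}{G(a)}=\int y_j\,p_{a,b}(y)\,dy,\qquad \frac{T_j^2G(a)}{G(a)}=\int y_j^2\,p_{a,b}(y)\,dy.$$
On the other hand, the $W$-invariance of $e^{\|a\|^2/2}$ gives $T_jG(a)=(a_j+b_j)G(a)$, so the mean of $p_{a,b}$ is $a+b$. Applying $T_j$ again and using $a-\sigma_\alpha a=2\langle\alpha,a\rangle\alpha/\|\alpha\|^2$, we get
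$$T_j^2G(a)=\bigl((a_j+b_j)^2+1\bigr)G(a)+2\sum_\alpha k(\alpha)\,\frac{\alpha_j^2}{\|\alpha\|^2}\,G(\sigma_\alpha a).$$
Now divide by $G(a)$, subtract $(a_j+b_j)^2$, and sum over $j$.
\end{proof}

The two lemmas lead to a lower bound for the densities.

\begin{proposition}\label{lower}
Let $a_t,b_t\in C$ with $d(a_t+b_t)\to\infty$ as $t\to\infty$. Then
$$\liminf_{t\to\infty}\,p_{a_t,b_t}(a_t+b_t+z)\ge\varphi(z)\qquad\text{for all }z\in\mathbb R^N.$$
\end{proposition}

\begin{proof}
We drop the index $t$ and put $d:=d(a+b)$, $q(u):=p_{a,b}(a+b+u)$, and $B:=\{u:\|u\|<d/2\}$. Let $u\in B$ and $y:=a+b+u$. Then $y\in C$ and $d(y)>d/2$. By \eqref{eigen},
$$\nabla_y\log E_k(a,y)=a+\sum_\alpha\frac{r_\alpha(y,a)-k(\alpha)}{\langle\alpha,y\rangle}\,\alpha,
\qquad\text{while}\qquad
\nabla\log w_k(y)=\sum_\alpha\frac{2k(\alpha)}{\langle\alpha,y\rangle}\,\alpha .$$
Adding these to the corresponding formula for $b$, we obtain from \eqref{pab} that
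$$\nabla\log\frac q\varphi\,(u)=\sum_\alpha\frac{r_\alpha(y,a)+r_\alpha(y,b)}{\langle\alpha,y\rangle}\,\alpha .$$
By Lemma \ref{ratio}, this vector has norm at most $4\gamma/d$. For large $t$ we have $z\in B$, and therefore
$$q(u)\le\frac{q(z)}{\varphi(z)}\,e^{4\gamma\|u-z\|/d}\,\varphi(u)\qquad(u\in B).$$
We integrate this over $B$. By Lemmas \ref{ratio} and \ref{variance}, $\int\|u\|^2q(u)\,du\le N+2\gamma$, so Chebyshev's inequality gives
$$1-\frac{4(N+2\gamma)}{d^2}\le\int_Bq(u)\,du\le\frac{q(z)}{\varphi(z)}\int_{\mathbb R^N}e^{4\gamma\|u-z\|/d}\,\varphi(u)\,du .$$
As $d\to\infty$, both the left side and the last integral tend to $1$.
\end{proof}

A lower bound is all we need. Indeed, by Scheff\'e's argument, if probability densities $f_t$ satisfy
\begin{equation}\label{scheffe}
\liminf_{t\to\infty}f_t(z)\ge\varphi(z)\qquad\text{for all }z\in\mathbb R^N,
\end{equation}
then $\int|f_t-\varphi|=2\int(\varphi-f_t)^+\to0$ by dominated convergence. In each of the following proofs, $f_t$ denotes the density of the normalized random variable in question, and we check \eqref{scheffe}.

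\begin{proof}[Proof of Theorem \ref{clt-moving}]
Here $f_t(z)=p_{a_t,b_t}(a_t+b_t+z)$ with $a_t=\sqrt t\,x$ and $b_t=\sqrt t\,\lambda$. Since $d(a_t+b_t)=\sqrt t\,d(x+\lambda)\to\infty$, Proposition \ref{lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt-dunkl}]
By \eqref{pab},
$$f_t(z)=e^{-\|x\|^2/(2t)}\,\frac{E_k(x,\lambda+z/\sqrt t)}{E_k(x,\lambda)}\;p_{0,\sqrt t\lambda}(\sqrt t\,\lambda+z).$$
The first two factors tend to $1$, and Proposition \ref{lower} with $a_t=0$ applies to the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt-bessel}]
For fixed $z$ and large $t$, the point $y:=\sqrt t\,\lambda+z$ lies in $C$. As $|W|J_k(y,\sqrt t\lambda)\ge E_k(y,\sqrt t\lambda)$, Definition \ref{def} gives
$$f_t(z)\ge e^{-\|x\|^2/(2t)}\,\frac{J_k(x,\lambda+z/\sqrt t)}{J_k(x,\lambda)}\;p_{0,\sqrt t\lambda}(\sqrt t\,\lambda+z),$$
and we conclude as before.
\end{proof}

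This completes the proof of the CLTs of \cite{V2}. It remains to treat Bessel processes with moving starting points.

\begin{proof}[Proof of Theorem \ref{clt-bessel-moving}]
Form $v_g$ and $m_g$ as in the proof of Lemma \ref{ratio}, with $(x,\lambda)$ in place of $(a,b)$, and put
$$S:=\sum_{g\in W}v_g,\qquad \rho(t):=\frac{S(t)}{v_e(t)}-1=\frac{|W|J_k(tx,\lambda)}{E_k(tx,\lambda)}-1\ge0.$$
We use $|W|J_k\ge E_k$ for both kernels in the numerator of the transition density. For fixed $z$ and large $t$, this gives
$$f_t(z)\ge\frac{1}{1+\rho(t)}\;p_{\sqrt tx,\sqrt t\lambda}\bigl(\sqrt t\,(x+\lambda)+z\bigr).$$
By Proposition \ref{lower} it suffices to show that $\rho(t)\to0$.

Since $x$ and $\lambda$ are regular, $m:=\min_{g\ne e}m_g$ is positive \cite[Section 1.12]{H}. Summing \eqref{system} over $g$ gives $S'=-\sum_gm_gv_g\le-m\rho\,v_e$, and the equation for $g=e$ gives $v_e'\ge-\gamma v_e/t$. Hence, for $t\ge t_0>2\gamma/m$,
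$$\rho'\le-m\rho+\frac{\gamma}{t}\,(1+\rho)\le-\frac m2\,\rho+\frac{\gamma}{t_0}.$$
Thus $\limsup_{t\to\infty}\rho(t)\le2\gamma/(mt_0)$ by Gronwall's inequality, and $t_0$ can be taken arbitrarily large.
\end{proof}

\end{document}
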